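# Offset-free model predictive control: stability under small dynamic and nonsmooth mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove closed-loop stability of nonlinear offset-free model predictive control (MPC) without assuming that the plant is smooth, has the order of the model, or has a steady state. We require a continuously differentiable model with as many integrating disturbances as measurements, and Lipschitz targets interior to the state and disturbance sets. The estimator may be any robustly globally exponentially stable estimator; no Lyapunov function is needed. The regulator must satisfy a finite-length inequality. Given standard terminal ingredients, we verify this inequality for a class of costs of any order $p>0$, for offset penalties when $p>1$, and for all monotone costs on box-constrained integrator models. The tracking error is then input-to-state stable with respect to setpoint and disturbance increments. This holds when the incremental gain of the mismatch is below an explicit threshold, and the mismatch amplitude, the increments, and the initial estimate error are sufficiently small. Counterexamples show that neither finite length nor smoothness of the model can be dropped.

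## 1 Introduction

Offset-free model predictive control (MPC) removes steady-state error by adding integrating disturbances to the model, estimating them with the state, and moving the regulator's target to cancel them. Model error makes the estimate depend on the control action, so the estimator and regulator cannot be analyzed separately.

For linear models, Muske and Badgwell (2002) and Pannocchia and Rawlings (2003) gave the standard design rule: keep the augmented model detectable, and use as many disturbances as measurements. Morari and Maeder (2012) treated nonlinear models. In these results, and in later ones for learned models (Schimperna and Magni, 2024; Schimperna et al., 2025), zero offset is conditional on convergence of the closed loop.

Kuntz and Rawlings (2024a, Thm. 6) removed this condition, and theirs is the closest result to ours. They assume quadratic costs, constraint back-offs, a Lyapunov function for the estimator, and a differentiable plant whose steady states match those of the model uniquely. The whole plant disturbance must be small. Its increments are treated as external inputs, so any unmodeled dynamics must be assumed to settle. They leave four problems open: removing the estimator Lyapunov function, allowing other costs, including offset penalties, and quantifying the mismatch.

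Other recent results concern different settings. Kuntz and Rawlings (2024b) and Moldenhauer et al. (2026) consider mismatch that vanishes at a known equilibrium. Köhler (2026) proves tracking for adaptive MPC with state measurements and a linearly parametrized plant. Schiller et al. (2026) couple MPC with moving horizon estimation and bound the error by the size of the disturbances, rather than their increments. For explicit integrators, Astolfi and Praly (2017) and Zoboli et al. (2023) obtain convergence of smooth closed loops under smooth, small perturbations.

This paper makes three contributions.

1. We identify a property of the regulator, *finite length*, that suffices for offset-free stability. Under standard terminal assumptions it holds for several classes of nonquadratic costs and for offset penalties (Theorem 1). It does not require exponential convergence.
2. We extend the theorem of Kuntz and Rawlings to every robustly globally exponentially stable estimator and to costs of any order $p>0$, with an explicit gain condition (Theorem 2 and Corollary 1).
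3. For a smooth model with as many disturbances as measurements and with interior Lipschitz targets, we remove the assumptions on plant smoothness, order, and steady states (Theorem 3). This covers unmodeled dynamics and hysteresis of small amplitude and gain. As in the earlier theorem, the initial estimate error and the parameter increments must be small.

The main new step is to correct the model so that it matches the current *velocity* and output of the plant, instead of a steady state. Near the targets, the estimator then sees only the increments of the mismatch.

Section 2 states the problem and Section 3 gives the stability tools. Sections 4 and 5 contain the results, Section 6 relates them to linear theory, and Section 7 gives examples. Proofs are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$ and the 1-norm is $|\cdot|_1$. For a signal $a$, write $a^+(k)=a(k+1)$ and $\Delta a=a^+-a$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $C$ denotes constants independent of time and of the trajectory.

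## 2 Problem statement

The controller uses the model
$$x^+=f(x,u,d),\qquad y=h(x,u,d),\tag{1}$$
with $x\in\mathbb X\subseteq\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^{n_u}$, $d\in\mathbb D\subseteq\mathbb R^{n_d}$, and $y\in\mathbb Y\subseteq\mathbb R^{n_y}$. The aim is to drive $r=g(u,y)$ to a setpoint $r_{\rm sp}$. The vector $s$ collects $r_{\rm sp}$ and any auxiliary setpoints. Write $z=(x,u)$ and $\beta=(s,d)$.

**Assumption 1 (Model).** The sets $\mathbb X,\mathbb D,\mathbb Y$ are closed and $\mathbb U$ is compact. The map $(f,h)$ is continuously differentiable on $\mathbb R^{n+n_u+n_d}$ and sends $\mathbb X\times\mathbb U\times\mathbb D$ into $\mathbb X\times\mathbb Y$. The map $g$ is Lipschitz on bounded sets.

The plant is any causal system that produces from $u$ a measurement $y\in\mathbb Y$ and a signal $x_P\in\mathbb X$, the modeled part of its state. An external signal $d_P\in\mathbb D$ is the modeled part of its disturbance. Everything else is contained in the *residual*
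$$m=\big(x_P^+-f(x_P,u,d_P),\ \ y-h(x_P,u,d_P)\big).\tag{2}$$
Let $z_P=(x_P,u)$ and $\beta_P=(s,d_P)$. For $\mu\in[0,1)$, the recent motion of the plant is measured by
$$Z^+=\mu Z+(1-\mu)|\Delta z_P|,\qquad Z(0)=0.\tag{3}$$

**Definition 1 (Mismatch).** A trajectory has *mismatch of class $(\varepsilon,L_m,\mu)$ on $K\subseteq\mathbb X$, with drift $\nu(k)\ge0$*, if
$$|m(k)|\le\varepsilon,\qquad |m(k)-m(k-1)|\le L_mZ(k)+\nu(k-1)\tag{4}$$
whenever $x_P(0),\dots,x_P(k)\in K$. The second bound is required only for $k\ge1$.

The gain $L_m$ measures how strongly the residual reacts to the plant's own motion. The drift accounts for external changes and decaying initial conditions. Section 7.1 gives examples.

### 2.1 Steady-state targets

We need only the following properties of the target problem.

**Assumption 2 (Targets).** There is a compact set $\mathcal B$ of pairs $\beta=(s,d)$ with $d\in\mathbb D$, and an $L_s$-Lipschitz map $z_s=(x_s,u_s):\mathcal B\to\mathbb X\times\mathbb U$, such that
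$$x_s(\beta)=f(z_s(\beta),d),\qquad r_{\rm sp}=g\big(u_s(\beta),h(z_s(\beta),d)\big).$$

Write $\delta z=(\delta x,\delta u)=z-z_s(\beta)$. To leave room for estimate errors, fix $\delta_0>0$. Let $\mathcal B_0$ be the set of $(s,d)\in\mathcal B$ such that $(s,d')\in\mathcal B$ for all $d'\in\mathbb D$ with $|d'-d|\le\delta_0$.

### 2.2 Regulator

**Assumption 3 (Costs).** The costs $\ell:\mathbb X\times\mathbb U\times\mathcal B\to\mathbb R_{\ge0}$ and $V_f:\mathbb X\times\mathcal B\to\mathbb R_{\ge0}$ are continuous and vanish at the targets. For some $\alpha_\ell\in\mathcal K_\infty$ we have $\ell(z,\beta)\ge\alpha_\ell(|\delta z|)$. There are $c_f>0$ and a law $\kappa_f$ with values in $\mathbb U$ such that $V_f(x,\beta)\le c_f$ implies
$$V_f\big(f(x,\kappa_f(x,\beta),d),\beta\big)\le V_f(x,\beta)-\ell(x,\kappa_f(x,\beta),\beta).\tag{5}$$

For $\mathbf u\in\mathbb U^N$, let $x(j)$ be the prediction of (1) from $x$ with constant $d$, and set
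$$V_N(x,\mathbf u,\beta)=\sum_{j=0}^{N-1}\ell(x(j),u(j),\beta)+V_f(x(N),\beta).$$
We consider two regulators.

- The *standard regulator* minimizes $V_N(x,\mathbf u,\beta)$ subject to $V_f(x(N),\beta)\le c_f$.
- The *offset-penalty regulator* (cf. Limon et al., 2018) requires $\mathcal B=\mathcal R\times\mathbb D_c$ with $\mathcal R$ convex. With $\beta_a=(s_a,d)$ and $c_o>0$, it minimizes $V_N(x,\mathbf u,\beta_a)+c_o|s_a-s|^p$ over $\mathbf u$ and $s_a\in\mathcal R$, subject to $V_f(x(N),\beta_a)\le c_f$. Its feasible set does not depend on $s$.

By compactness, feasible problems have minimizers. In either case, $V^0(x,\beta)$ is the optimal value ($\infty$ if infeasible), $\kappa_N(x,\beta)$ is the first input of any chosen minimizer, and
$$\mathcal S^\rho=\{(x,\beta)\in\mathbb X\times\mathcal B: V^0(x,\beta)\le\rho\}.$$

**Definition 2 (Order of the costs).** The costs have *order* $p>0$ if the following hold on each bounded set. First, $\ell\ge c_\ell|\delta z|^p$ for some $c_\ell>0$. Second, for each $\eta>0$ there is $C$ such that $\varphi=\ell$ and $\varphi=V_f$ satisfy
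$$\varphi(a')\le(1+\eta)\varphi(a)+C|a'-a|^p,\tag{6}$$
where $a,a'$ are full arguments, including $\beta$.

### 2.3 State and disturbance estimation

An estimator computes $(\hat x(k),\hat d(k))\in\mathbb X\times\mathbb D$ from a prior $(\bar x,\bar d)\in\mathbb X\times\mathbb D$ and the data $(u,y)$ before time $k$. Given the data, *every* sequence $(x,d)$ in $\mathbb X\times\mathbb D$ determines a noise $\tilde w=(w,w_d,v)$ through
$$x^+=f(x,u,d)+w,\qquad d^+=d+w_d,\qquad y=h(x,u,d)+v.\tag{7}$$
It also determines errors $e=(x-\hat x,d-\hat d)$ and $\bar e=(x(0)-\bar x,d(0)-\bar d)$.

**Assumption 4 (Estimator).** The estimator is robustly globally exponentially stable (RGES). That is, there are $c_1,c_2>0$ and $\lambda\in(0,1)$ such that, for all priors, all data in $\mathbb U\times\mathbb Y$, and all such sequences,
$$|e(k)|\le c_1\lambda^k|\bar e|+c_2\sum_{j=1}^k\lambda^{j-1}|\tilde w(k-j)|.\tag{8}$$

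Conditions under which full information and moving horizon estimators are RGES are given by Allan and Rawlings (2021) and Schiller et al. (2023). Put
$$\gamma_e=c_2/(1-\lambda),\qquad c_E=\max\{c_1,\gamma_e\}.$$
The loop is closed by $u=\kappa(\hat x,\hat\beta)$, where $\hat\beta=(s,\hat d)$. Write $\hat z=(\hat x,u)$. The tracking errors are $\delta\hat x=\hat x-x_s(\hat\beta)$ and $\delta r=r-r_{\rm sp}$.

## 3 Robust stability for reference tracking

### 3.1 Finite length

**Definition 3 (Finite length).** Let $\mathcal S\subseteq\mathbb X\times\mathcal B$ be bounded, let $\kappa:\mathcal S\to\mathbb U$, and write $z=(x,\kappa(x,\beta))$. The law $\kappa$ has *finite length* on $\mathcal S$ if there are $W:\mathcal S\to\mathbb R_{\ge0}$, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, and constants $b,\bar\pi>0$ with the following properties.

(i) On $\mathcal S$, we have $\alpha_1(|\delta z|)\le W\le\alpha_2(|\delta x|)$.

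(ii) Let $(x,\beta)\in\mathcal S$ and $(x^+,\beta^+)\in\mathbb X\times\mathcal B$. If the perturbation $\pi=(x^+-f(z,d),\beta^+-\beta)$ satisfies $|\pi|\le\bar\pi$, then $(x^+,\beta^+)\in\mathcal S$ and
$$W^+-W\le-\alpha_3(W)-|z^+-z|+b|\pi|.\tag{9}$$

The finite length is *exponential* if $\alpha_i(t)=a_it$ for $i=1,2,3$.

Thus the decrease of $W$ pays for the distance traveled by the state and input. This is a perturbed form of the arc-length Lyapunov condition of Bhat and Bernstein (2010).

### 3.2 Joint controller-estimator bounds

In this subsection, Assumptions 1, 2, and 4 hold and $\kappa$ has finite length on $\mathcal S$. Define the bounded set
$$K=\{x\in\mathbb X:|x-\hat x|\le1\text{ for some }(\hat x,\hat\beta)\in\mathcal S\}.$$
Choose $L$ such that $|(f(x,u,d),d)-(f(\hat x,u,\hat d),\hat d)|\le L|e|$ whenever $(\hat x,\hat\beta)\in\mathcal S$, $u\in\mathbb U$, and $|e|\le2$. Set
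$$\gamma=1+b+(2+b+bL)\gamma_e,\qquad \varepsilon_0=\min\Big\{\frac{\min\{1,\delta_0\}}{c_E},\ \frac{\bar\pi}{2+(L+1)c_E}\Big\}.\tag{10}$$
In closed loop, $W$ and $\pi$ are always evaluated along the estimates $(\hat x,\hat\beta)$. The next two results are proved in Appendix A.

**Proposition 1 (Feasibility).** Let $\varepsilon\le\varepsilon_0$ and $(\hat x(0),\hat\beta(0))\in\mathcal S$. Suppose a sequence $(x,d)$ in $\mathbb X\times\mathbb D$ satisfies $|\bar e|\le\varepsilon$, and that $(s,d)\in\mathcal B_0$ and $|\Delta s|\le\varepsilon$ at all times. Suppose also that $|\tilde w(k)|\le\varepsilon$ whenever $x(0),\dots,x(k)\in K$. Then, at all times,
$$(\hat x,\hat\beta)\in\mathcal S,\qquad x\in K,\qquad |e|\le c_E\varepsilon,\qquad|\pi|\le\bar\pi.$$

In place of an estimator Lyapunov function we use the right side of (8), in the manner of the dynamic signals of Jiang and Praly (1998).

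**Proposition 2 (Joint decrease).** Suppose $(\hat x,\hat\beta)\in\mathcal S$ and $|\pi|\le\bar\pi$ at all times. Let $(x,d)$ be any sequence in $\mathbb X\times\mathbb D$ with $|e|\le2$, and let $\bar w\ge|\tilde w|$. Define
$$E(0)=c_1|\bar e|,\qquad E^+=\lambda E+c_2\bar w.\tag{11}$$
Then $|e|\le E$. For $\eta>0$, set $a_E=(1+bL+(1+b)\lambda+\eta)/(1-\lambda)$. With $z=(x,u)$,
$$\Delta(W+a_EE)\le-\alpha_3(W)-\eta E-(|\Delta z|+\bar w)+(\gamma+\eta\gamma_e)\bar w+b|\Delta s|.\tag{12}$$

## 4 Regulator performance

Call the costs *monotone* if two conditions hold for each fixed $\beta$. Neither $\ell$ nor $V_f$ increases when an entry of $\delta x$ is multiplied by a factor in $[0,1)$. Also, $\ell$ decreases strictly when a nonzero entry of $\delta u$ is so multiplied. The results of this section are proved in Appendix B.

**Theorem 1 (Finite length of MPC).** Suppose Assumptions 1–3 hold, and let $\rho>0$.

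(a) If the costs have order $p>0$, the standard regulator has exponential finite length on $\mathcal S^\rho$.

(b) If the costs have order $p>1$, so does the offset-penalty regulator.

(c) If $f(x,u,d)=x+u+d$, $\mathbb X=\mathbb R^n$, $\mathbb U$ is a box, and the costs are monotone, the standard regulator has finite length on $\mathcal S^\rho$.

**Lemma 1 (Admissible costs).** Suppose Assumptions 1 and 2 hold.

(a) Inequality (6) holds for $\|A\,\delta z\|^p$, with any matrix $A$ and any norm. It holds for $\max\{0,c(z,d)\}^{p'}$ if $p'\ge p$ and $c$ is Lipschitz on bounded sets. It is preserved by positive linear combinations.

(b) The costs of Kuntz and Rawlings (2024a),
$$\ell=\delta x^\top Q\,\delta x+\delta u^\top R\,\delta u+\sum_iw_i\max\{0,\bar c_i(z,d)\},\qquad V_f=\delta x^\top P_f(\beta)\,\delta x,$$
have order 2. Here $Q,R,P_f(\beta)$ are positive definite, $w_i>0$, $P_f$ and $\bar c_i$ are continuous, and $\bar c_i<0$ at every target.

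**Remark 1.** In Lemma 1(a), the constraint $c\le0$ may be active at the target. No back-off is therefore needed for quadratic costs with quadratic penalties, or for norm costs with linear penalties. Suppose some admissible feedback with $|\delta u|\le C|\delta x|$ uniformly contracts a norm $\|\delta x\|$ near the targets. Since $\ell\le C|\delta z|^p$ there, a large multiple of $\|\delta x\|^p$ then satisfies (5) for small $c_f$.

## 5 Offset-free MPC under mismatch

The results of this section are proved in Appendix C.

### 5.1 Stability when a correction is given

We first keep the setting of Kuntz and Rawlings, in which a corrected model trajectory is available. There is no restriction on $n_d$.

**Theorem 2 (Stability with a given correction).** Suppose Assumptions 1, 2, and 4 hold, $\kappa$ has exponential finite length on $\mathcal S$, and
$$L_m(\gamma+\gamma_e)\max\{1/(a_1a_3),\,1+L_s\}<1.\tag{13}$$
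Then there are $C>0$ and $\bar\lambda\in(0,1)$ with the following property. If the hypotheses of Proposition 1 hold and $|\tilde w|\le L_m|z-z_s(s,d)|+\nu$ for some signal $\nu\ge0$, then
$$|(\delta\hat x,\delta r,e)(k)|\le C\bar\lambda^k\big(|\delta\hat x(0)|+|\bar e|\big)+C\sum_{j=0}^k\bar\lambda^{k-j}\big(\nu(j)+|\Delta s(j)|\big).$$

**Corollary 1.** In Theorem 6 of Kuntz and Rawlings (2024a), replace the quadratic costs by any costs of order $p>0$ satisfying Assumption 3. Replace the estimator Lyapunov function by Assumption 4. Suppose the plant disturbance, the parameter increments, and the initial estimate error are sufficiently small. Then estimates starting in $\mathcal S^\rho$ remain there, and the exponential bounds (b) and (c) of that theorem hold.

### 5.2 Correcting the model by matching velocities

We now construct the correction. For $q=(x,u,d)$ and $\xi=(\xi_x,\xi_d)$, write $q\oplus\xi=(x+\xi_x,u,d+\xi_d)$. Define
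$$\Psi(q)=\big(f(q)-x,\ h(q)\big),\qquad M(q)=\partial_{(x,d)}\Psi(q).\tag{14}$$
Let $\mathcal T=\{(z_s(\beta),d):\beta=(s,d)\in\mathcal B\}$, a compact set.

**Assumption 5 (Disturbance model).** We have $n_d=n_y$, and $(x_s(\beta),d)$ is interior to $\mathbb X\times\mathbb D$ for each $\beta\in\mathcal B$.

Input constraints and soft constraints may still be active at the targets.

**Lemma 2 (Rank condition).** Under Assumptions 1, 2, 4, and 5, the matrix $M(q)$ is invertible for each $q\in\mathcal T$, and $\|M(q)^{-1}\|\le\gamma_e$.

**Lemma 3 (Velocity matching).** Under the same assumptions, let $\eta>0$. There are $\tau,\varepsilon_1,c_R>0$ and a map $\Gamma(q,m)$, defined for all $q$ and all $|m|\le\varepsilon_1$, with the following properties.

(a) $\Gamma(q,0)=0$, and
$$|\Gamma(q',m')-\Gamma(q,m)|\le\eta|q'-q|+(\gamma_e+\eta)|m'-m|.\tag{15}$$

(b) If $q$ lies in $\mathbb X\times\mathbb U\times\mathbb D$, so does $q\oplus\Gamma(q,m)$.

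(c) The defect
$$R(q,m)=\Psi(q)+m-\Psi(q\oplus\Gamma(q,m))\tag{16}$$
satisfies $|R|\le c_R|m|$, and $R=0$ when $\operatorname{dist}(q,\mathcal T)\le\tau$.

By (2), $\Psi(x_P,u,d_P)+m=(\Delta x_P,y)$. Near the targets, the corrected model therefore reproduces the plant's velocity and output exactly.

### 5.3 Main result

**Theorem 3 (Offset-free stability).** Suppose Assumptions 1, 2, 4, and 5 hold and $\kappa$ has finite length on $\mathcal S$, as in any case of Theorem 1. Let $\mu\in[0,1)$ and
$$0\le L_m<\frac1{\gamma\gamma_e}=\frac{1}{\gamma_e\,[\,1+b+(2+b+bL)\gamma_e\,]}.\tag{17}$$
Then there is $\varepsilon>0$ with the following property. Consider any closed-loop trajectory with mismatch of class $(\varepsilon,L_m,\mu)$ on $K$ and drift $\nu$. With $\bar e_P=(x_P(0)-\bar x,d_P(0)-\bar d)$, suppose that
$$(\hat x(0),\hat\beta(0))\in\mathcal S,\qquad|\bar e_P|\le\varepsilon,\qquad \beta_P(k)\in\mathcal B_0\ \text{ and }\ |\Delta\beta_P(k)|\le\varepsilon\ \text{ for all }k.$$
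Put $\omega=\nu+|\Delta\beta_P|$ and $\xi_0=|\delta\hat x(0)|+|\bar e_P|+|m(0)|$. Then:

(a) At all times, $(\hat x,\hat\beta)\in\mathcal S$ and $x_P\in K$.

(b) There are $\psi\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$, independent of the trajectory, such that
$$|(\delta\hat x,\delta r)(k)|\le\psi(\xi_0,k)+\sigma\Big(\max_{j<k}\omega(j)\Big),$$
where an empty maximum is zero. If $\omega(k)\to0$, then $\delta\hat x(k)\to0$ and $\delta r(k)\to0$.

(c) If the finite length is exponential, there are $C>0$ and $\bar\lambda\in(0,1)$, independent of the trajectory, such that
$$|(\delta\hat x,\delta r)(k)|\le C\bar\lambda^k\xi_0+C\sum_{j<k}\bar\lambda^{k-1-j}\omega(j).$$

(d) If $\sum_k\omega(k)<\infty$, then $\sum_k|\Delta z_P(k)|<\infty$. In particular, $(x_P,u)$ converges.

**Remark 2.** The modeled disturbance $d_P$ need not be small, since it may take any value allowed by $\mathcal B_0$. The threshold (17) is explicit in the regulator constant $b$, the estimator gain $\gamma_e$, and the model constant $L$. The amplitude $\varepsilon$ also depends on the modulus of continuity of the model derivatives, and we give no closed form for it in general.

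## 6 Linear systems connections

For $f=Ax+Bu+B_dd$ and $h=C_xx+Du+C_dd$,
$$M=\begin{bmatrix}A-I&B_d\\ C_x&C_d\end{bmatrix}.$$
This is the matrix in the detectability test of Pannocchia and Rawlings (2003). Lemma 2 is a nonlinear, quantitative form of the necessity of their rank condition. Kuntz and Rawlings (2024a, Lem. 2) assume that $M$ is invertible and the plant is twice differentiable to obtain a correction near the origin. Here invertibility follows from the estimator, on the whole target set.

If the model is linear and $\mathbb X\times\mathbb D$ is the whole space, we may take $\Gamma=M^{-1}m$ and $R=0$. The proof of Theorem 3 then works with the explicit amplitude $\varepsilon=\varepsilon_0/2$.

## 7 Examples

### 7.1 Plants covered by the main result

In each case, suppose $|m|\le\varepsilon$ while $x_P$ remains in $K$.

*Nonsmooth static error.* Let $m=\phi(z_P,w_P)$ with
$$|\phi(z',w')-\phi(z,w)|\le L_m|z'-z|+\sigma_\phi(|w'-w|),\qquad\sigma_\phi\in\mathcal K_\infty.$$
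Then (4) holds with $\mu=0$ and $\nu=\sigma_\phi(|\Delta w_P|)$.

*Unmodeled dynamics.* Let $\zeta^+=F(\zeta,z_P)$ evolve in any normed space, with $F$ being $\mu$-Lipschitz in $\zeta$ for some $0<\mu<1$, and $L_F$-Lipschitz in $z_P$. Let $m=\phi(\zeta,z_P)$, with $\phi$ being $L_\phi$-Lipschitz in each argument. Induction gives
$$\|\Delta\zeta(k)\|\le\mu^k\|\Delta\zeta(0)\|+L_FZ(k)/(1-\mu).$$
Since $Z\le Z^+/\mu$ and $|\Delta z_P|\le Z^+/(1-\mu)$, inequality (4) holds with $L_m=L_\phi(1+L_F/\mu)/(1-\mu)$ and the summable drift $\nu(k)=L_\phi\mu^k\|\Delta\zeta(0)\|$.

*Hysteresis.* For scalar $u$, let $\zeta(k)$ be the point of $[u(k)-a,u(k)+a]$ nearest to $\zeta(k-1)$, where $a>0$. Let $m=m_0\zeta$ for a fixed vector $m_0$. Then $|\Delta\zeta|\le|\Delta u|$, so (4) holds with $L_m=|m_0|$, $\mu=0$, and $\nu=0$. The resting value of $\zeta$ depends on the input history.

### 7.2 An integrator with a quartic cost

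In the remaining examples, $\mathbb X=\mathbb D=\mathbb Y=\mathbb R$, $\mathbb U=[-1,1]$, $r=y$, $N=1$, $d_P=0$, and $\delta_0=\frac14$.

Take $x^+=x+u+d$, $y=x$, and $\mathcal B=\{0\}\times[-\frac12,\frac12]$. Let
$$\ell=\delta x^4+\delta u^2,\qquad V_f=2|\delta x|^3,\qquad c_f=\tfrac14.$$
The law $\delta u=-\delta x|\delta x|$ verifies (5). Near the target, the optimality condition gives $|\delta u|\le3\,\delta x^2$, so nominal convergence is not exponential.

Let the plant be $x_P^+=(1+\theta)x_P+u$, $y=x_P$, with $\theta>0$. Under state feedback without a disturbance estimate, the origin is repelling, however small $\theta$ is. The costs are monotone, however. With any stable linear observer for $(x,d)$, Theorems 1(c) and 3 give $y\to0$ from $\mathcal S^\rho$, for small $\theta$ and small initial estimate error. Offset-free MPC can therefore tolerate a cost that standard MPC cannot.

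### 7.3 Finite length cannot be dropped

Keep these costs and change the model to $x^+=-x+u+d$. Assumption 3 holds with $\delta u=\delta x|\delta x|$. Use the observer
$$\hat x^+=-\hat x+u+\hat d-\tfrac12(y-\hat x),\qquad\hat d^+=\hat d+\tfrac12(y-\hat x).$$
Its error dynamics have eigenvalues $0$ and $\frac12$, so it is RGES. Near the target, $u=-\hat d+\phi(\hat x)$, where $\phi$ is odd and $0<\phi(t)\le3t^2$ for small $t>0$.

Put $\upsilon=\phi(t)$ and $\theta=3\upsilon/(2t+4\upsilon)$. For the plant $x_P^+=-(1+\theta)x_P+u$, $y=x_P$, substitution shows that
$$(x_P,\hat x,\hat d)(k)=(-1)^k\,(t+2\upsilon,\ t,\ -\upsilon/2)$$
is a closed-loop solution. The mismatch gain, the amplitude, and the initial error all vanish as $t\to0$, and $\omega=0$. Yet $y$ does not converge. Assumption 3 alone is thus not enough for Theorem 3.

### 7.4 Smoothness of the model cannot be dropped

Take $x^+=u+d$, $h(x)=\max\{x,2x\}$, $\mathcal B=[-\frac12,\frac12]^2$, $\ell=\delta x^2+\delta u^2$, and $V_f=\delta x^2$. The control law is $u=h^{-1}(r_{\rm sp})-\hat d$. It has exponential finite length, because the proof of Theorem 1 does not use $h$.

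Let $\hat d(0)=\hat d(1)=\bar d$ and $\hat x(0)=\bar x$, and thereafter
$$\hat d(k)=h^{-1}(y(k-1))-u(k-2),\qquad\hat x(k)=u(k-1)+\hat d(k).$$
This estimator is RGES because $h^{-1}$ is Lipschitz.

Let the plant be $x_P^+=u$, $y=h(x_P)-\theta$, with small $\theta>0$. The residual is constant, so $L_m=0$ and $\nu=0$. Take $r_{\rm sp}=-\theta/2$ and $\bar d=-5\theta/8$. Then $u(0)=u(1)=\theta/8$ and $u(k)=\theta/2-u(k-2)$ for $k\ge2$. Hence $|\delta r(k)|=\theta/4$ for all $k\ge1$. Theorem 3 therefore fails for models that are only Lipschitz.

## 8 Conclusions

For a smooth model with interior Lipschitz targets, the rule $n_d=n_y$, an RGES estimator, and a regulator of finite length give offset-free stability under small mismatch. The mismatch may be dynamic and nonsmooth, and its admissible incremental gain is bounded explicitly. Convergence of the modeled plant state is a conclusion, under summable drift and parameter increments.

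The results still require a small initial estimate error and small parameter increments, and we do not claim that (17) is sharp. For general models, it also remains open whether finite length holds when quadratic costs are combined with linear penalties that are active at the target.

## Appendix A. Proofs of the joint bounds

By (7),
$$\big(\hat x^+-f(\hat z,\hat d),\ \Delta\hat d\big)=(f(z,d),d)-(f(\hat z,\hat d),\hat d)+(w,w_d)-e^+.$$
Hence, when $(\hat x,\hat\beta)\in\mathcal S$ and $|e|\le2$,
$$|\pi|\le L|e|+|e^+|+|\tilde w|+|\Delta s|.\tag{18}$$

### A.1 Proof of Proposition 1

The estimator is causal, so (8) applies to finite trajectories. If $|\tilde w(j)|\le\varepsilon$ for all $j<k$, then
$$|e(k)|\le\big(c_1\lambda^k+\gamma_e(1-\lambda^k)\big)\varepsilon\le c_E\varepsilon\le\min\{1,\delta_0\}.$$
In particular, $x(0)\in K$.

Suppose $(\hat x,\hat\beta)\in\mathcal S$ and $x\in K$ up to time $k$. Then $u(k)$ is defined, and $|\tilde w(j)|\le\varepsilon$ for $j\le k$. The bound above therefore holds at times $k$ and $k+1$. The definition of $\mathcal B_0$ gives $\hat\beta(k+1)\in\mathcal B$, and (18) gives
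$$|\pi(k)|\le(2+(L+1)c_E)\varepsilon\le\bar\pi.$$
Thus $(\hat x,\hat\beta)(k+1)\in\mathcal S$, and so $x(k+1)\in K$. The claim follows by induction. $\square$

### A.2 Proof of Proposition 2

Inequality (8) gives $|e|\le E$. Consequently $|\Delta z|\le|\Delta\hat z|+E+E^+$. Put $A_0=1+bL+(1+b)\lambda$. By (9), (18), and (11),
$$\Delta W\le-\alpha_3(W)-|\Delta z|+A_0E+\big(b+(1+b)c_2\big)\bar w+b|\Delta s|.$$
Also,
$$a_E\Delta E=-(A_0+\eta)E+(A_0+\eta)\gamma_e\bar w.$$
Add the two relations. Since $c_2+\lambda\gamma_e=\gamma_e$, the total coefficient of $\bar w$ is
$$b+(2+b+bL)\gamma_e+\eta\gamma_e=\gamma+\eta\gamma_e-1.$$
This is (12). $\square$

## Appendix B. Proofs of the regulator results

### B.1 Proof of Theorem 1

The shifted-input argument is standard in inherent robustness (Allan et al., 2017). For quadratic costs, estimates like (20) below appear in Kuntz and Rawlings (2024a) and Köhler (2026).

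**Common estimates.** Fix $(x,\beta)\in\mathcal S^\rho$ and its chosen minimizer $(\mathbf u,s_a)$. For the standard regulator, set $s_a=s$. Let $\ell_0=\ell(x,u(0),\beta_a)$.

Since $\alpha_\ell(|x-x_s(\beta_a)|)\le\rho$, the set $\mathcal S^\rho$ is bounded. We consider only $|\pi|\le1$. As $\mathbb U$ and $\mathcal B$ are compact, all predictions below then lie in one bounded set. On this set $f$ is Lipschitz and the costs are uniformly continuous.

Choose $\tau_f>0$ so that $|x'-x_s(\beta')|\le\tau_f$ implies $V_f(x',\beta')\le\frac12\min\{c_f,\rho\}$, for all $\beta'\in\mathcal B$. By (5), applying $\kappa_f$ from such a point is feasible and gives $V_N\le V_f(x',\beta')$.

Let
$$\tilde{\mathbf u}=\big(u(1),\dots,u(N-1),\kappa_f(x(N),\beta_a)\big).$$
From the nominal successor, this input has total cost at most $V^0-\ell_0$. Its terminal cost is at most $c_f/2$ if $|x(N)-x_s(\beta_a)|\le\tau_f$, and at most $c_f-\alpha_\ell(\tau_f)$ otherwise.

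At the perturbed successor $(x^+,\beta^+)$, use the same input. Use the setpoint $s^+$ for the standard regulator, and keep $s_a$ for the offset-penalty regulator. Every argument of every cost term then moves by at most $C|\pi|$. By uniform continuity, there are $\pi_1\in(0,1]$ and $\sigma_V\in\mathcal K_\infty$ such that, for $|\pi|\le\pi_1$, the candidate is feasible and
$$V^0(x^+,\beta^+)\le V^0-\ell_0+\sigma_V(|\pi|).\tag{19}$$

If the costs have order $p$, apply (6) term by term. The offset term also satisfies (6), by the scalar inequality in B.2. For each $\eta>0$ this gives $C_\eta>0$ with
$$V^0(x^+,\beta^+)\le(1+\eta)(V^0-\ell_0)+C_\eta|\pi|^p.\tag{20}$$

**Parts (a) and (b).** Taking $a$ at the target in (6) gives $V_f\le c_V|\delta x|^p$ on the bounded set, for some $c_V>0$. Treating $|\delta x|\le\tau_f$ and $|\delta x|>\tau_f$ separately, we obtain
$$V^0\le\max\{c_V,\rho/\tau_f^p\}\,|\delta x|^p\quad\text{on }\mathcal S^\rho.\tag{21}$$
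We claim that, for some $\theta\in(0,1)$,
$$\ell_0\ge\theta V^0\quad\text{on }\mathcal S^\rho.\tag{22}$$
For the standard regulator, this follows from (21) and $\ell_0\ge c_\ell|\delta x|^p$.

For the offset-penalty regulator we move the artificial setpoint, as in Limon et al. (2018). Since $p>1$, we can fix $t\in(0,1)$ such that
$$tL_s\operatorname{diam}\mathcal R\le\tau_f/2,\qquad\theta_o:=(1-t)^p+2^pc_V(tL_s)^p/c_o<1.$$
If $|x-x_s(\beta_a)|>\tau_f/2$, then $\ell_0\ge\alpha_\ell(\tau_f/2)V^0/\rho$. Otherwise, let $s_t=s_a+t(s-s_a)\in\mathcal R$. Then
$$|x-x_s(s_t,d)|\le|x-x_s(\beta_a)|+tL_s|s-s_a|\le\tau_f.$$
Using $\kappa_f$ with the setpoint $s_t$ gives
$$V^0\le2^pc_V|x-x_s(\beta_a)|^p+\theta_oc_o|s-s_a|^p\le(2^pc_V/c_\ell)\,\ell_0+\theta_oV^0.$$
This proves (22).

Taking $\eta=\theta$ in (20) now gives
$$V^0(x^+,\beta^+)\le(1-\theta^2)V^0+C_\theta|\pi|^p.$$
Thus $\mathcal S^\rho$ is invariant for $|\pi|\le\bar\pi:=\min\{\pi_1,(\theta^2\rho/C_\theta)^{1/p}\}$.

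If $C_\theta|\pi|^p\le\theta^2V^0/2$, the right side is at most $(1-\theta^2/2)V^0$. Otherwise it is at most $2C_\theta|\pi|^p/\theta^2$. Hence $\Omega=(V^0)^{1/p}$ satisfies
$$\Omega^+\le\lambda_r\Omega+b_r|\pi|,\qquad\lambda_r=(1-\theta^2/2)^{1/p},\quad b_r=(2C_\theta/\theta^2)^{1/p}.$$

Next,
$$|\delta z|\le|z-z_s(\beta_a)|+L_s|s_a-s|\le c_z\Omega,\qquad c_z=c_\ell^{-1/p}+L_sc_o^{-1/p},$$
where the last term is omitted for the standard regulator. Therefore
$$|z^+-z|\le c_z(\Omega+\Omega^+)+L_s|\pi|\le2c_z\Omega+(c_zb_r+L_s)|\pi|.$$
It follows that (9) holds with
$$W=\frac{4c_z\Omega}{1-\lambda_r},\qquad a_3=\frac{1-\lambda_r}2,\qquad b=L_s+\frac{5c_zb_r}{1-\lambda_r}.$$
The linear bounds in Definition 3(i) follow from $|\delta z|\le c_z\Omega$ and (21).

**Part (c).** If $|\delta x|\le\tau_f$, then $V^0\le\rho/2$. Otherwise $\ell_0\ge\alpha_\ell(\tau_f)$. By (19), $\mathcal S^\rho$ is therefore invariant for some $\bar\pi\in(0,\pi_1]$.

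Here $u_s=-d$, so the predictions satisfy $\delta x(j+1)=\delta x(j)+\delta u(j)$. Let $\xi(j)$ be one entry of the optimal sequence $\delta x(j)$. Suppose $\xi(0)\ge0$; the other case is symmetric. Define
$$\xi'(j)=\max\Big\{0,\ \min_{i\le j}\xi(i)\Big\}.$$
Then $\xi'(0)=\xi(0)$, each $\xi'(j)$ lies between $0$ and $\xi(j)$, and each $\Delta\xi'(j)$ lies between $0$ and $\Delta\xi(j)$.

Replacing $\xi$ by $\xi'$ keeps the inputs in the box, preserves the terminal constraint, and increases no cost term. If $\xi'(1)\ne\xi(1)$, it strictly lowers the first stage cost, contradicting optimality. So $\xi(1)$ lies between $0$ and $\xi(0)$. This holds for every entry, and hence
$$|\delta x+\delta u|_1=|\delta x|_1-|\delta u|_1.\tag{23}$$

Let $W=4|\delta x|_1-|\delta u|_1$. By (23), $|\delta u|_1\le|\delta x|_1$, so $|\delta z|\le W\le4\sqrt n\,|\delta x|$. Moreover,
$$|\delta x^+|_1\le|\delta x|_1-|\delta u|_1+\sqrt n(1+L_s)|\pi|,\qquad|z^+-z|\le2|\delta u|_1+|\delta u^+|_1+2|\pi|.$$
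Combining these gives
$$W^+-W\le-|\delta u|_1-|z^+-z|+\big(2+4\sqrt n(1+L_s)\big)|\pi|.$$

It remains to bound $|\delta u|$ from below. If $|\delta u|\le\pi_1$, apply (19) with $(x^+,\beta^+)=(x,\beta)$, for which $|\pi|=|\delta u|$. This gives $\ell_0\le\sigma_V(|\delta u|)$. In all cases, therefore,
$$|\delta u|_1\ge\min\big\{\pi_1,\ \sigma_V^{-1}\big(\alpha_\ell(W/(4\sqrt n))\big)\big\}.$$
Since $W$ is bounded on $\mathcal S^\rho$, a small positive multiple of the second function serves as $\alpha_3$. $\square$

### B.2 Proof of Lemma 1

**Part (a).** Each function has the form $\varphi_0^{p'}$, where $p'\ge p$ and $\varphi_0\ge0$ is Lipschitz on bounded sets. For $t,t'\ge0$,
$$(t+t')^{p'}\le(1+\eta)t^{p'}+C(t')^{p'}.$$
On a bounded set we also have $|a'-a|^{p'}\le C|a'-a|^p$. These give (6), which is plainly preserved by positive linear combinations.

**Part (b).** The lower bound is immediate. On a bounded set, (6) holds for all pairs at least a fixed distance apart once $C$ is large. It thus suffices to treat close pairs.

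By compactness, there is $t>0$ such that the penalty vanishes for $|\delta z|\le2t$. If $|\delta z|\le t$ at $a$, both points lie in this region, and part (a) applies. Otherwise $\ell(a)\ge c_\ell t^2$, and uniform continuity gives $\ell(a')\le(1+\eta)\ell(a)$.

For close pairs, $P_f(\beta')\preceq(1+\eta)P_f(\beta)$. Combining this with the inequality of part (a) for the fixed weight $P_f(\beta)$ gives (6) for $V_f$ with the factor $(1+\eta)^2$. The constant is uniform because $P_f$ is bounded. Since $\eta$ is arbitrary, the claim follows. $\square$

## Appendix C. Proofs of offset-free stability

We have $y=h(z,d)+v$ and $r_{\rm sp}=g(u_s(\hat\beta),h(z_s(\hat\beta),\hat d))$. In the setting of Proposition 2, with $v$ uniformly bounded, Lipschitz continuity on bounded sets gives
$$|(\delta\hat x,\delta r,e)|\le C\big(\alpha_1^{-1}(W)+E+|v|\big).\tag{24}$$

### C.1 Proofs of Theorem 2 and Corollary 1

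By Proposition 1, we may apply Proposition 2 with $\eta=1$ and $\bar w=|\tilde w|$. We have
$$|z-z_s(s,d)|\le|\hat z-z_s(\hat\beta)|+(1+L_s)|e|\le W/a_1+(1+L_s)E.$$
Let $\vartheta<1$ be the left side of (13), and put $H=W+a_EE$. Then (12) gives
$$\Delta H\le-(1-\vartheta)(a_3W+E)+(\gamma+\gamma_e)\nu+b|\Delta s|.$$
Thus $H^+\le\bar\lambda H+C(\nu+|\Delta s|)$ for some $\bar\lambda\in(0,1)$. Iterate this inequality, and use $H(0)\le C(|\delta\hat x(0)|+|\bar e|)$, the bound $|v|\le CH+\nu$, and (24). This proves Theorem 2.

For the corollary, take $\mathcal B$ to be the set $\hat{\mathcal B}_c$ of Kuntz and Rawlings (2024a), so that their $\mathcal B_c$ lies in $\mathcal B_0$. We keep their conventions that smooth functions are extended to the whole space and that the corrected state lies in $\mathbb X$.

Their Proposition 6 uses neither the costs nor the estimator. It states that, for each compact set of states, there are $\sigma_w,\sigma_\alpha\in\mathcal K_\infty$ such that the noise of their corrected pair $(x,d)$ satisfies
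$$|\tilde w|\le\sigma_w(|w_P|)\,|z-z_s(s,d)|+\sigma_\alpha(|\Delta(s,w_P)|)$$
on that set, where $w_P$ is the plant disturbance.

Apply it to the closure of $K$. For small $w_P$ and small increments, $|\tilde w|\le\varepsilon_0$ on $K$, and (13) holds with $L_m=\sigma_w(\sup_k|w_P(k)|)$. Theorem 1(a), Proposition 1, and Theorem 2 now give the corollary. $\square$

### C.2 Proof of Lemma 2

Let $q=(x,u,d)\in\mathcal T$. Give the estimator the prior $(x,d)$ and the constant data $(u,h(q))$. The constant sequence $(x,d)$ has zero noise and zero prior error. By (8), every estimate equals $(x,d)$.

Fix $\xi$. For small $t>0$, the point $(x,d)+t\xi$ lies in $\mathbb X\times\mathbb D$. For the same data, the constant sequence at this point has noise of norm $|\Psi(q\oplus t\xi)-\Psi(q)|$. Letting $k\to\infty$ in (8) gives
$$t|\xi|\le\gamma_e|\Psi(q\oplus t\xi)-\Psi(q)|.$$
Divide by $t$ and let $t\to0$ to obtain $|\xi|\le\gamma_e|M(q)\xi|$. Since $n_d=n_y$, the matrix $M(q)$ is square, and the claim follows. $\square$

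### C.3 Proof of Lemma 3

Let $\mathcal T_t=\{q:\operatorname{dist}(q,\mathcal T)\le t\}$. By Lemma 2, Assumption 5, and compactness, there is $\tau>0$ such that all $q,q'\in\mathcal T_{4\tau}$ with $|q-q'|\le\tau$ satisfy
$$(x,d)\in\mathbb X\times\mathbb D,\qquad\|M(q)^{-1}\|\le\gamma_e+\eta/2,\qquad\|I-M(q)^{-1}M(q')\|\le\tfrac12.$$

Suppose $\operatorname{dist}(q,\mathcal T)<3\tau$ and $|m|<\tau/(2\gamma_e+2\eta)$. The map
$$\xi\mapsto\xi-M(q)^{-1}\big(\Psi(q\oplus\xi)-\Psi(q)-m\big)$$
is then a $\frac12$-contraction of the ball $|\xi|\le\tau$ into its interior. Its fixed point $G(q,m)$ is the unique solution of $\Psi(q\oplus\xi)=\Psi(q)+m$ in that ball. By uniqueness and the implicit function theorem, $G$ is continuously differentiable, with $G(q,0)=0$ and $\partial_mG(q,0)=M(q)^{-1}$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $\mathcal T_\tau$ and to $0$ outside $\mathcal T_{2\tau}$. Define $\Gamma(q,m)=\chi(q)G(q,m)$, extended by zero. Then $\Gamma$ is continuously differentiable and has compact support in $q$. Also,
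$$\partial_q\Gamma(q,0)=0,\qquad\|\partial_m\Gamma(q,0)\|\le\gamma_e+\eta/2.$$
By uniform continuity, there is $\varepsilon_1>0$ such that $\|\partial_q\Gamma\|\le\eta$ and $\|\partial_m\Gamma\|\le\gamma_e+\eta$ for all $q$ and all $|m|\le\varepsilon_1$. This domain is convex, so (a) follows.

If $\Gamma\ne0$, then $q\oplus\Gamma\in\mathcal T_{3\tau}$, which gives (b).

On $\mathcal T_\tau$ we have $\Gamma=G$, so $R=0$. In general,
$$|R|\le|m|+L_\Psi|\Gamma|\le\big(1+L_\Psi(\gamma_e+\eta)\big)|m|,$$
where $L_\Psi$ is a Lipschitz constant of $\Psi$ on $\mathcal T_{3\tau}$. This gives (c). $\square$

### C.4 Proof of Theorem 3

**Constants.** By (17), we can choose $\eta\in(0,1)$ such that, with $\gamma'=\gamma+\eta\gamma_e$,
$$c:=1-\gamma'\eta-\gamma'(\gamma_e+\eta)L_m>0.$$
Take $\tau,\varepsilon_1,c_R,\Gamma$ from Lemma 3. Choose $\varepsilon>0$ with
$$\varepsilon\le\min\Big\{\frac{\varepsilon_0}2,\ \varepsilon_1,\ \frac1{\gamma_e+1},\ \frac{\tau}{4c_E},\ \frac{\eta\,\alpha_3(\alpha_1(\tau/2))}{c_R}\Big\}.$$

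**Part (a).** The noise of the uncorrected sequence $(x_P,d_P)$ consists of $m$ and $\Delta d_P$. Its norm is at most $2\varepsilon$ while $x_P$ remains in $K$. Proposition 1, applied with $2\varepsilon$, proves (a). It also gives
$$|\pi|\le\bar\pi,\qquad|e_P|\le2c_E\varepsilon\le\min\{1,\tau/2\},$$
where $e_P=(x_P-\hat x,d_P-\hat d)$. In particular, the trajectory exists and satisfies (4) at all times.

**The corrected sequence.** Let $q_P=(x_P,u,d_P)$, and evaluate $\Gamma=(\Gamma_x,\Gamma_d)$ and $R=(R_x,R_y)$ at $(q_P(k),m(k))$. Define
$$(x,d)=(x_P,d_P)+\Gamma.$$
By Lemma 3, this sequence lies in $\mathbb X\times\mathbb D$, and $|\Gamma|\le(\gamma_e+1)|m|\le1$. Its error therefore satisfies $|e|\le2$.

Equations (2) and (16) give
$$f(x,u,d)-x=\Delta x_P-R_x,\qquad h(x,u,d)=y-R_y.$$
The noise of the corrected sequence is thus
$$w=\Delta\Gamma_x+R_x,\qquad w_d=\Delta\Gamma_d+\Delta d_P,\qquad v=R_y.$$
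We may apply Proposition 2 with $\bar w=|\Delta\Gamma|+|R|+|\Delta d_P|$. Note that $|\Delta z_P|\le|\Delta z|+\bar w$.

**Noise bound.** If $|\hat z-z_s(\hat\beta)|\le\tau/2$, then $\operatorname{dist}(q_P,\mathcal T)\le|e_P|+\tau/2\le\tau$, so $R=0$. Otherwise $W\ge\alpha_1(\tau/2)$, while $|R|\le c_R\varepsilon$. In both cases,
$$|v|\le|R|\le\eta\,\alpha_3(W).\tag{25}$$
Combining (15), (4), and (25) gives
$$\bar w\le\eta|\Delta z_P|+(\gamma_e+\eta)L_mZ^++\eta\,\alpha_3(W)+(\gamma_e+2)\,\omega.$$

**Joint Lyapunov function.** Substitute these bounds into (12):
$$\Delta(W+a_EE)\le-(1-\gamma'\eta)\big(\alpha_3(W)+|\Delta z_P|\big)-\eta E+\gamma'(\gamma_e+\eta)L_mZ^++C\omega.$$
By (3), $|\Delta z_P|=Z^++\frac{\mu}{1-\mu}\Delta Z$. Define
$$H=W+a_EE+a_ZZ,\qquad a_Z=\frac{(1-\gamma'\eta)\mu}{1-\mu}.$$
Since $1-\gamma'\eta\ge c$, we obtain
$$\Delta H\le-c\,\alpha_3(W)-\eta E-cZ^++C\omega.\tag{26}$$
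Now $Z^+\ge\mu Z\ge(1-\mu)a_ZZ$, and one of the three summands of $H$ is at least $H/3$. Therefore
$$\Delta H\le-\alpha(H)+C\omega,\qquad\alpha(t)=\min\Big\{c\,\alpha_3(t/3),\ \frac{\eta t}{3a_E},\ \frac{c(1-\mu)t}3\Big\}.\tag{27}$$
The initial value satisfies
$$H(0)\le\alpha_2(|\delta\hat x(0)|)+a_Ec_1\big(|\bar e_P|+(\gamma_e+1)|m(0)|\big).$$
By (24) and (25),
$$|(\delta\hat x,\delta r)|\le C\big(\alpha_1^{-1}(H)+H+\alpha_3(H)\big).\tag{28}$$

**Part (b).** We use the comparison result established in the proof of Jiang and Wang (2001, Lem. 3.5). If a nonnegative sequence satisfies (27) with $\alpha\in\mathcal K_\infty$, then
$$H(k)\le\psi_0(H(0),k)+\sigma_0\Big(\max_{j<k}\omega(j)\Big),$$
where $\psi_0\in\mathcal{KL}$ and $\sigma_0\in\mathcal K_\infty$ depend only on $\alpha$ and $C$. Together with (28) and the bound on $H(0)$, this gives the estimate in (b).

If $\omega\to0$, then $H$ is bounded. Restarting the comparison bound at late times gives $H\to0$, and (28) gives convergence of the tracking errors.

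**Part (c).** If the $\alpha_i$ are linear, so is $\alpha$. Then $H^+\le\bar\lambda H+C\omega$ for some $\bar\lambda\in(0,1)$. Moreover, $H(0)\le C\xi_0$, and the right side of (28) is linear in $H$. Iteration gives (c).

**Part (d).** Summing (26) gives
$$c\sum_kZ(k+1)\le H(0)+C\sum_k\omega(k).$$
By (3), $\sum_kZ(k+1)=\sum_k|\Delta z_P(k)|$. This proves (d). $\square$
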